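# The Boundedly Rational User Equilibrium: A short proof of continuity with application to toll pricing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eikenbroek, Still, van Berkum and Kern (2018) proved that the smallest and the largest total travel time over all Boundedly Rational User Equilibria (BRUE) depend continuously on the indifference band. We give a short proof for fixed demand and separable, continuous, strictly increasing latencies, which includes their setting. An equilibrium for one band is turned into an equilibrium for another by charging the new band as a fee for switching routes. One inequality shows that the link flows barely move. The argument treats the best case, the worst case and link tolls together, and it gives uniform continuity. The existence of second-best tolls follows. A short additional argument shows that the set of BRUE path flows is continuous as well.

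*Keywords:* Bounded rationality; Static traffic assignment; Indifference band; Switching cost; Toll pricing

## 1. Introduction

In a Wardrop equilibrium every traveler uses a shortest route. Mahmassani and Chang (1987) relaxed this requirement: in a *Boundedly Rational User Equilibrium* (BRUE), a route is acceptable if its cost exceeds the minimum by at most an *indifference band*. Such equilibria are not unique, so a policy is judged by the best and the worst of them. Since the band can only be estimated, these two values should react mildly to estimation errors.

*The continuity theorem.*

Eikenbroek et al. (2018, Theorem 8 and Remark 1) proved that both values are continuous in the band, for fixed demand and separable, continuous, convex, strictly increasing latencies. They extended this to joint continuity in band and tolls, and deduced that optimal tolls exist (their Lemma 11 and Theorem 12). The difficulty arises when the band shrinks. A heavily used route may then cease to be acceptable, and one must show that a similar equilibrium survives.

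Their proof writes the BRUE set as the union of the solution sets of a family of convex programs, indexed by an auxiliary vector with one entry per path. This step rests on Karush–Kuhn–Tucker conditions and a result of Di et al. (2013). For this family they establish, in turn, uniqueness of the link flow, continuity of the optimal value, closedness of the solution map and continuity of the link flow. They then prove that a lifted feasible set is continuous, and finally the two semicontinuities of the value function.

*The switching approach.*

We replace this chain with one lemma, proved by moving flow between two paths. Start from a BRUE for band $\varepsilon$ and let travelers change route at a fee of $\varepsilon'$. The outcome is a BRUE for band $\varepsilon'$, because no further move is worth the fee. For anyone who switched, the new route was better than the old one by at most $\varepsilon$ beforehand, and is still better by at least $\varepsilon'$ afterwards. The switching has therefore used up at most $\varepsilon-\varepsilon'$ of the advantage. With strictly increasing latencies, this forces the link flows to stay close.

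The proof needs no representation of the BRUE set, no multipliers, no uniqueness theorem and no set-valued analysis. Apart from one-variable calculus, its only tool is that a continuous function attains its extrema on a compact set.

*Related literature.*

The ingredients have precedents. We use the potential of Beckmann et al. (1956). Adding to an objective a multiple of the distance from a starting point is the device behind Ekeland's (1974) variational principle; Attouch and Soubeyran (2009) connect such costs of moving with satisficing behavior. Equilibria with movement or switching costs were studied by Nagurney (1990) and Gentile et al. (2019). Adding two equilibrium inequalities and invoking monotonicity is standard in sensitivity analysis (Dafermos and Nagurney, 1984). Cheng and Jiang (2026, Lemma 2.2) record a folklore version that compares an approximate equilibrium with an exact one.

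Closest in method are Massicot and Langbort (2024). For a band common to all travelers, their Proposition 4 characterizes a BRUE by a variational inequality with the same $\ell_1$ term as our fee. They prove upper semicontinuity of the worst-case value and bound its excess over the Wardrop value. Our contribution is to use the fee to match the equilibria of two *arbitrary* bands, with an error controlled by their difference. We know of no earlier proof of the continuity theorem along these lines.

Section 2 fixes the model. Sections 3 and 4.1 contain the complete proof. The remaining material is not needed for it: Section 4.2 treats path flows, Section 5 treats optimal tolls, and Section 6 gives an example.

## 2. Problem formulation

### 2.1. Static traffic assignment

Consider a finite directed network with link set $E$ and a finite set $\mathcal K$ of commodities. Commodity $k$ has demand $d_k>0$ and a nonempty set $\mathcal P_k$ of simple paths. Let $\mathcal P$ be the disjoint union of these sets, and let $D=\sum_k d_k$. The feasible path flows form the nonempty compact set

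$$\mathcal F_0=\Big\{f\in\mathbb R_+^{\mathcal P}\ \Big|\ \sum_{p\in\mathcal P_k}f_p=d_k\ \text{ for all }k\in\mathcal K\Big\}.$$

Let $\Delta$ be the link-path incidence matrix. Throughout, $x=\Delta f$ and $y=\Delta g$ are the link flows of path flows $f$ and $g$, and $\|\cdot\|$ is the $\ell_1$ norm.

**Assumption 1.** The latency of each link $e$ is a continuous, strictly increasing function $l_e(x_e)$ of the flow on that link.

This is the assumption of Eikenbroek et al. (2018) without convexity. It implies that the function

$$M(f,g)=\sum_{e\in E}\big(l_e(y_e)-l_e(x_e)\big)(y_e-x_e)$$

is continuous, and positive whenever $x\ne y$.

### 2.2. The Boundedly Rational User Equilibrium

A *parameter* $\theta=(\varepsilon,\alpha)$ consists of a band $\varepsilon\in\mathbb R_+^{\mathcal K}$ and a toll vector $\alpha\in\mathbb R_+^E$. The untolled model is the case $\alpha=0$. Path $p$ has cost

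$$c_p(f,\alpha)=\sum_{e\in p}\big(l_e(x_e)+\alpha_e\big).$$

**Definition 1 (BRUE).** The set $\mathcal F(\theta)$ of BRUE flows consists of all $f\in\mathcal F_0$ such that, for all $k\in\mathcal K$ and $p,q\in\mathcal P_k$,

$$f_p>0\ \Rightarrow\ c_p(f,\alpha)-c_q(f,\alpha)\le\varepsilon_k. \tag{1}$$

Condition (1) says that $f_p\,(c_p(f,\alpha)-c_q(f,\alpha)-\varepsilon_k)\le0$, so $\mathcal F(\theta)$ is compact.

### 2.3. The Best and Worst-case BRUE

The total travel time is $s(x)=\sum_e x_el_e(x_e)$. The best-case and worst-case values are

$$v(\theta)=\min_{f\in\mathcal F(\theta)}s(x),\qquad \bar v(\theta)=\max_{f\in\mathcal F(\theta)}s(x).$$

## 3. Switching approach

Fix a starting flow $f\in\mathcal F_0$ and a parameter $\theta'=(\varepsilon',\alpha')$. The *switching problem* is

$$\min_{g\in\mathcal F_0}\ \ \sum_{e\in E}\int_0^{y_e}\big(l_e(\omega)+\alpha'_e\big)\,d\omega\ +\ \sum_{k\in\mathcal K}\frac{\varepsilon'_k}{2}\sum_{p\in\mathcal P_k}|g_p-f_p|. \tag{2}$$

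The first term is Beckmann's potential. The second is a fee of $\varepsilon'_k$ for each unit of commodity $k$ that changes route. The objective is continuous and $\mathcal F_0$ is compact, so a minimizer exists.

**Lemma 1.** *Under Assumption 1, let $g$ be any minimizer of (2). Then:*

(i) *$g\in\mathcal F(\theta')$;*

(ii) *if $f\in\mathcal F(\theta)$, then*

$$M(f,g)\ \le\ \tfrac12\|g-f\|\,\|\theta-\theta'\|\ \le\ D\,\|\theta-\theta'\|. \tag{3}$$

**Proof.** (i) Take distinct $p,q\in\mathcal P_k$ with $g_p>0$, and modify $g$ by moving a small amount of flow from $p$ to $q$. The potential changes at rate $c_q(g,\alpha')-c_p(g,\alpha')$, and the fee changes at rate at most $\varepsilon'_k$. (Rates are right derivatives with respect to the amount moved.) By minimality, the sum of the two rates is nonnegative. This gives (1) for $g$ and $\theta'$.

(ii) Suppose that $p,q\in\mathcal P_k$ satisfy $g_p>f_p$ and $g_q<f_q$. The same move now brings both coordinates back towards $f$, so the fee changes at rate exactly $-\varepsilon'_k$. Also $f_q>0$, so (1) applies to $f$ and the path $q$. These two facts give

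$$c_p(g,\alpha')-c_q(g,\alpha')\le-\varepsilon'_k,\qquad c_q(f,\alpha)-c_p(f,\alpha)\le\varepsilon_k .$$

Let $w_r=\sum_{e\in r}(l_e(y_e)-l_e(x_e))$ be the change in travel time on a path $r$. Add the two inequalities and move the tolls to the right. Tolls on links shared by $p$ and $q$ cancel, so

$$w_p-w_q\ \le\ \varepsilon_k-\varepsilon'_k+\|\alpha-\alpha'\|\ \le\ \|\theta-\theta'\|.$$

Within each commodity, the gains and losses of flow balance. Hence $g$ arises from $f$ by transferring amounts $t_{qp}\ge0$ from $q$ to $p$, over pairs of the kind just considered, with $\sum t_{qp}=\frac12\|g-f\|\le D$. Therefore

$$M(f,g)=\sum_{r\in\mathcal P}w_r(g_r-f_r)=\sum_{(q,p)} t_{qp}\,(w_p-w_q)\le\tfrac12\|g-f\|\,\|\theta-\theta'\|.\qquad\square$$

## 4. Parametric analysis

### 4.1. Behavior of the value functions

The following is the main result. It contains Theorem 8 of Eikenbroek et al. (2018), its worst-case counterpart, and their Lemma 11. Bands with zero entries are included.

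**Theorem 2.** *Under Assumption 1, the values $v(\varepsilon,\alpha)$ and $\bar v(\varepsilon,\alpha)$ are attained, and both are uniformly continuous on $\mathbb R_+^{\mathcal K}\times\mathbb R_+^E$.*

**Proof.** Every set $\mathcal F(\theta)$ is compact, and it is nonempty by Lemma 1(i). So both values are attained.

Let $\tau>0$. The pairs $(f,g)\in\mathcal F_0\times\mathcal F_0$ with $|s(y)-s(x)|\ge\tau$ form a compact set on which $M$ is positive. Hence there is $\delta>0$ such that

$$M(f,g)<\delta\ \Rightarrow\ |s(y)-s(x)|<\tau. \tag{4}$$

Let $\|\theta-\theta'\|<\delta/D$. By Lemma 1 and (4), for every $f\in\mathcal F(\theta)$ there is $g\in\mathcal F(\theta')$ with $|s(y)-s(x)|<\tau$. Choosing for $f$ a best-case flow, and then a worst-case flow, gives

$$v(\theta')<v(\theta)+\tau,\qquad \bar v(\theta')>\bar v(\theta)-\tau.$$

Exchanging $\theta$ and $\theta'$ completes the proof. $\square$

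**Remark 1.** Only the continuity of $s$ was used. Theorem 2 therefore holds for every continuous performance measure of the link flows.

### 4.2. Behavior of the path flows

Eikenbroek et al. (2018) prove continuity of the BRUE link flows, and note that the path flows of their auxiliary programs can change abruptly. The switching problem shows that the set of BRUE path flows is nevertheless uniformly continuous in the Hausdorff distance. The extra step is a sign-pattern argument of the kind familiar from Hoffman's (1952) error bound.

**Proposition 3.** *Let Assumption 1 hold.*

(i) *For every $\tau>0$ there is $\delta>0$ such that, whenever $\|\theta-\theta'\|<\delta$, each $f\in\mathcal F(\theta)$ satisfies $\|g-f\|<\tau$ for some $g\in\mathcal F(\theta')$.*

(ii) *Suppose also that, for some $\mu>0$, we have $l_e(b)-l_e(a)\ge\mu(b-a)$ for all $e$ and all $0\le a\le b\le D$. Then for all $\theta,\theta'$ and $f\in\mathcal F(\theta)$ there is $g\in\mathcal F(\theta')$ with*

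$$\|g-f\|\le\frac{H^2}{2\mu}\,\|\theta-\theta'\|,$$

*where $H>0$ depends only on the network and its path sets.*

**Proof.** The minimizers of (2) form a compact set. Choose one, $g$, nearest to $f$, and put $u=g-f$. We may assume $u\neq0$. Let $\Gamma$ be the closed cone of all $h\in\mathbb R^{\mathcal P}$ that sum to zero over each $\mathcal P_k$ and satisfy $h_p\ge0$, $h_p\le0$ or $h_p=0$ according as $u_p$ is positive, negative or zero. Then $u\in\Gamma$.

Suppose a nonzero $h\in\Gamma$ had $\Delta h=0$. For small $t>0$, each coordinate of $g-th$ lies between those of $f$ and $g$. Thus $g-th$ would be a feasible flow with the same potential and no larger fee, strictly nearer to $f$. This contradicts the choice of $g$.

So the Euclidean norm $\|\Delta h\|_2$ has a positive minimum on $\{h\in\Gamma\mid\|h\|=1\}$. There are only finitely many sign patterns, so a single constant $H$, depending only on the network and its path sets, gives

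$$\|g-f\|\le H\,\|y-x\|_2. \tag{5}$$

By compactness, as in (4), a sufficiently small $M(f,g)$ forces $\|y-x\|_2<\tau/H$. Now (3) and (5) give (i). Under the hypothesis of (ii),

$$\mu H^{-2}\|g-f\|^2\le\mu\|y-x\|_2^2\le M(f,g)\le\tfrac12\|g-f\|\,\|\theta-\theta'\|,$$

and the bound follows on dividing by $\|g-f\|$. $\square$

## 5. Second-best toll pricing

Let $C=\{\alpha\in\mathbb R^E\mid 0\le\alpha\le\alpha^{\max}\}$ be the set of admissible tolls. Following Di et al. (2016), a *risk-prone* authority minimizes $v(\varepsilon,\alpha)$ over $C$, and a *risk-averse* authority minimizes $\bar v(\varepsilon,\alpha)$. Theorem 12 of Eikenbroek et al. (2018) follows from continuity, just as in their paper.

**Theorem 4.** *Let Assumption 1 hold and let $\alpha^{\max}\in\mathbb R_+^E$. For every $\varepsilon\ge0$, both the risk-prone and the risk-averse problem have an optimal toll vector.*

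**Proof.** Both objectives are continuous by Theorem 2, and $C$ is nonempty and compact. $\square$

**Remark 2 (Unbounded tolls).** The conclusion also holds if some entries of $\alpha^{\max}$ are infinite. Fix $\varepsilon$, and choose $B>|c_p(f,0)-c_q(f,0)-\varepsilon_k|$ for all $f\in\mathcal F_0$, $k\in\mathcal K$ and $p,q\in\mathcal P_k$. Let $T(\alpha)$ list the toll differences $\sum_{e\in p}\alpha_e-\sum_{e\in q}\alpha_e$ of these pairs, each truncated to $[-B,B]$. Truncation does not change the truth of (1), so $\mathcal F(\varepsilon,\alpha)$ depends on $\alpha$ only through $T(\alpha)$.

The set $C$ is a finite union of polyhedra on each of which $T$ is affine. The image of each piece is a bounded polyhedron, and hence the convex hull of finitely many points. Choose a preimage of each point in that piece. The convex hull of these preimages is a compact subset of the piece with the same image. Thus $T(C)=T(C_0)$ for some compact $C_0\subseteq C$, and it suffices to minimize over $C_0$.

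## 6. Illustrative example

Send one unit of demand over two parallel untolled links with latencies $1+\mu x_1$ and $2+\mu x_2$, where $0<\mu<1$. The second link is slower by $1-\mu+2\mu x_2>0$. The BRUE flows are therefore those with

$$0\le x_2\le b(\varepsilon),\qquad b(\varepsilon)=\min\Big\{1,\max\Big\{0,\frac{\varepsilon-1+\mu}{2\mu}\Big\}\Big\}.$$

The solution of (2) is $y_2=\min\{x_2,b(\varepsilon')\}$. Just enough travelers leave the slower link to meet the new band.

Take $1-\mu\le\varepsilon'<\varepsilon\le1+\mu$ and $x_2=b(\varepsilon)$. Then $x_2-y_2=(\varepsilon-\varepsilon')/(2\mu)$, and

$$M(f,g)=2\mu(x_2-y_2)^2=\tfrac12\|g-f\|\,(\varepsilon-\varepsilon').$$

So the first inequality in (3) is sharp.

For $\mu=0$ we obtain the constant-cost network of Massicot and Langbort (2024, Example 6). There the worst-case value is $1$ for $\varepsilon<1$ and $2$ for $\varepsilon\ge1$. Thus Theorem 2 fails if the latencies are merely nondecreasing.

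## 7. Conclusion

Treating the indifference band as a switching fee gives a direct passage from the equilibria for one parameter to those for another. For fixed demand and separable, continuous, strictly increasing latencies, the resulting inequality (3) yields uniform continuity of the best and worst total travel times in band and tolls, and hence the existence of second-best tolls. The same construction gives continuity of the BRUE path flow set, with a Lipschitz bound when the slopes of the latencies are bounded away from zero. It does not address the computation of a best or worst equilibrium, which remains a nonconvex problem.

## References

Attouch, H., Soubeyran, A., 2009. "Worthwhile-to-move" behaviors as temporary satisficing without too many sacrificing processes. arXiv:0905.1238.

Beckmann, M., McGuire, C.B., Winsten, C.B., 1956. Studies in the Economics of Transportation. Yale University Press, New Haven.

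Cheng, Y., Jiang, T., 2026. How much can approximate equilibria change the social cost of selfish routing? arXiv:2611.01234.

Dafermos, S., Nagurney, A., 1984. Sensitivity analysis for the asymmetric network equilibrium problem. Math. Program. 28 (2), 174–184.

Di, X., Liu, H.X., Ban, X.J., 2016. Second best toll pricing within the framework of bounded rationality. Transp. Res. Part B 83, 74–90.

Di, X., Liu, H.X., Pang, J.-S., Ban, X.J., 2013. Boundedly rational user equilibria (BRUE): mathematical formulation and solution sets. Transp. Res. Part B 57, 300–313.

Eikenbroek, O.A.L., Still, G.J., van Berkum, E.C., Kern, W., 2018. The Boundedly Rational User Equilibrium: a parametric analysis with application to the Network Design Problem. Transp. Res. Part B 107, 1–17.

Ekeland, I., 1974. On the variational principle. J. Math. Anal. Appl. 47 (2), 324–353.

Gentile, B., Paccagnan, D., Ogunsula, B., Lygeros, J., 2019. The Nash equilibrium with inertia in population games. arXiv:1910.00220.

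Hoffman, A.J., 1952. On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. 49 (4), 263–265.

Mahmassani, H.S., Chang, G.-L., 1987. On boundedly rational user equilibrium in transportation systems. Transp. Sci. 21 (2), 89–99.

Massicot, O., Langbort, C., 2024. On network congestion reduction using public signals under boundedly rational user equilibria (full version). arXiv:2406.00295.

Nagurney, A., 1990. A network model of migration equilibrium with movement costs. Math. Comput. Model. 13 (5), 79–88.
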